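# Physics-informed learning through noisy sensors: How an elliptic equation turns logarithmic rates into polynomial ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a nonlinear dynamical system on $\mathbb R^d$ from one trajectory of length $T$, with Gaussian noise in both the dynamics and the sensors. Under smoothness of any finite order, the excess risk can decay only like a power of $1/\log T$. We prove that a known elliptic equation makes the rate polynomial at every noise level, even when the equation is nonlinear and its coefficients are only measurable. For equations $\Delta f=F(x,f)$ the rate is $T^{-1+o(1)}$, and we determine the leading term of the $o(1)$ in the worst case. The dependence on the error in the physical model is optimal, and no mixing assumption is used.

## 1 Introduction

Physics-informed machine learning supplements data with a differential equation that the unknown function is believed to satisfy. The basic theoretical question is how many samples the equation is worth. Scampicchio et al. (2025) posed it for a dynamical system whose map nearly solves an elliptic equation, and argued that aligned knowledge yields the rate $1/T$. On a bounded domain the gain is now known to be more modest: an exact equation lowers the dimension in the Sobolev rate from $d$ to $d-1$ (Doumèche, 2026). Both works assume that the inputs are measured exactly.

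In this paper the state evolves in $\mathbb R^d$ and is seen only through a noisy sensor:
$$X_{t+1}=f_\star(X_t)+W_{t+1},\qquad Z_t=X_t+\sigma\xi_t. \tag{1.1}$$
Here $W_t,\xi_t$ are independent standard Gaussian vectors, and the data are $Z_1,\dots,Z_{T+1}$. Learning $f_\star$ is then a Gaussian deconvolution problem. With finite smoothness as the only prior, the required sample size is exponential in a power of the inverse accuracy.

We show that physical knowledge removes this obstruction. Our estimator minimizes a data-fit term plus a penalty on the residual $\mathscr D(f)$ of the equation.

> **Theorem (Informal).** Let $f_\star$ be bounded and let $\mathscr D$ be elliptic of order $m$. Then
> $$\mathbb E\|\hat f-f_\star\|^2\le C_{\rm slow}\frac{\|\mathscr D(f_\star)\|^2}{(\log T)^m}+\frac{C_{\rm fast}}{T^{\beta-o(1)}},\qquad \beta=\frac1{1+C_*\log(1+\sigma^2)}.$$
> If $\Delta f_\star=F(x,f_\star)$ with $F$ known, measurable in $x$ and Lipschitz in $f_\star$, then
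> $$\mathbb E\|\hat f-f_\star\|^2\le \frac1T\,(1+\sigma^2)^{(2+o(1))\log T/\log\log T}.$$
> In general, neither the slow term nor the constant $2$ can be improved.

The gain does not come from smoothness, since the solutions covered need not even be differentiable. It comes from the fact that a solution can oscillate rapidly only where it grows rapidly.

Sections 2 and 3 introduce the model and the estimator. Section 4 gives the error bounds, and Section 5 derives the rates and the lower bounds. Section 6 discusses related work and Section 7 concludes. Complete proofs are in the appendix.

## 2 Problem set-up

### 2.1 State space and trajectory distribution

The upper bounds hold for a larger family of trajectories than (1.1). Let $(\mathcal G_t)_{t\ge0}$ be a filtration, and fix known constants $B>0$ and $\sigma\ge0$.

**Assumption 1.** For $t\ge1$, $X_t=M_t+W_t$ and $Z_t=X_t+\sigma\xi_t$. The vector $M_t$ is $\mathcal G_{t-1}$-measurable and $|M_t|\le B$. The pair $(W_t,\xi_t)$ is standard Gaussian in $\mathbb R^{2d}$, $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$.

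The means $M_t$ are unknown and may depend on the past in any way. Throughout,
$$\rho=(1+\sigma^2)^{-1/2},\qquad \ell=\log(1+\sigma^2),\qquad L_T=\frac{\log T}{\log\log T}.$$

### 2.2 Spaces of functions

**Trajectory norm.** As in Scampicchio et al. (2025), the excess risk is measured in the norm
$$\|u\|^2_{L^2(\mathbb P_X)}=\frac1T\sum_{t=1}^T\int|u|^2\,d\mu_t,$$
where $\mu_t$ is the law of $X_t$.

**Gaussian spaces.** Let $\gamma_b=N(b,I)$ and $\gamma=\gamma_0$, and write $\|\cdot\|_{\gamma_b}$ for the norm of $L^2(\gamma_b)$. Let $H_\alpha$, $\alpha\in\mathbb N^d$, be the orthonormal Hermite polynomials of $L^2(\gamma)$, and let $v_\alpha=\int vH_\alpha\,d\gamma$. For $0\le r\le1$ set $U_rv(x)=\mathbb E\,v(rx+\sqrt{1-r^2}\,\xi)$ with $\xi\sim\gamma$. We use the standard identities (Janson, 1997)
$$U_rH_\alpha=r^{|\alpha|}H_\alpha,\qquad \|\nabla v\|_\gamma^2=\sum_\alpha|\alpha|\,|v_\alpha|^2. \tag{2.1}$$
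By the first, $\tilde H_\alpha(z)=\rho^{-|\alpha|}H_\alpha(\rho z)$ satisfies
$$\mathbb E\,\tilde H_\alpha(x+\sigma\xi)=H_\alpha(x). \tag{2.2}$$

**Local norms.** For a ball $\mathbb B(x,r)$, we write $[u]_{q,x,r}$ for the $L^q$ norm of $u$ under the uniform probability measure on that ball.

## 3 Problem statement

**Measurement model.** We observe $(Z_t,Y_t)_{t=1}^T$, with $Y_t\in\mathbb R^{d_Y}$.

**Assumption 2.** $Y_t$ is $\mathcal G_{t+1}$-measurable, $\mathbb E[Y_t\mid\mathcal G_t]=f_\star(X_t)$, and $\mathbb E[|Y_t-f_\star(X_t)|^2\mid\mathcal G_t]\le\sigma_Y^2$.

System (1.1) is the case $M_t=f_\star(X_{t-1})$ and $Y_t=Z_{t+1}$. Errors-in-variables regression with Gaussian design is the case $M_t=0$.

**Hypothesis space.** We impose no Sobolev bound.

**Assumption 3.** $\mathscr F$ is a set of functions $g:\mathbb R^d\to\mathbb R^{d_Y}$ in the domain of $\mathscr D$ with $|g|\le B$, and $f_\star\in\mathscr F$.

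**The physics-informed regularizer.** We state ellipticity as an interior estimate, so that $\mathscr D$ may be nonlinear.

**Assumption 4.** There are $K,m\ge1$, $\theta\in(0,1]$ and $q\in[2,\infty]$ such that, for all $g,g'\in\mathscr F$, $x\in\mathbb R^d$ and $|y|\le r\le1$, the differences $w=g-g'$ and $e=\mathscr D(g)-\mathscr D(g')$ satisfy
$$[w(\cdot+y)-w]_{2,x,r}\le K(|y|/r)^\theta\big([w]_{2,x,3r}+r^m[e]_{q,x,3r}\big).$$

This is a rescaled form of the classical interior estimate in each of the following cases.

1. $\mathscr D(g)=\operatorname{div}(a(x)\nabla g)+F(x,g,\nabla g)$ on $H^1_{\rm loc}$. Here $a$ is bounded, measurable and uniformly positive, and $F$ is uniformly Lipschitz in $(g,\nabla g)$. Caccioppoli's inequality gives $\theta=1$ and $m=q=2$.
2. $\mathscr D(g)=\sum_{|\alpha|\le m}p_\alpha\partial^\alpha g$, componentwise on $H^m_{\rm loc}$. The operator is uniformly elliptic, with bounded coefficients and uniformly continuous leading coefficients. Then $\theta=1$ and $q=2$ (Agmon, Douglis and Nirenberg, 1959).
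3. $\mathscr D(g)=F(x,g,\nabla g,\nabla^2g)$, componentwise on $W^{2,d}_{\rm loc}$. Here $F$ is uniformly elliptic, measurable in $x$ and uniformly Lipschitz in its other arguments. The Krylov–Safonov estimates give some $\theta>0$, $m=2$ and $q=\max(d,2)$ (Gilbarg and Trudinger, 2001, Theorem 9.20 and Corollary 9.24).

The regularizer is
$$\Psi(g)=\|\mathscr D(g)\|^2_{L^q(\mu)},\qquad \mu=N(0,2I).$$
We suppose that $\Psi(f_\star)<\infty$. Knowledge is *aligned* when $\Psi(f_\star)$ is small. Our sharpest results concern operators of Schrödinger type.

**Assumption 5.** $\mathscr F\subset H^2_{\rm loc}$, $q=\infty$, and $\mathscr D(g)=\Delta g-F(x,g)$. The function $F$ is measurable, and $|F(x,u)-F(x,u')|\le K|u-u'|$ for $|u|,|u'|\le B$.

This covers the Helmholtz equation in a rough medium and the stationary Allen–Cahn and Ginzburg–Landau equations. For $d\ge2$, bounded solutions can form an infinite-dimensional set, as they do for $\Delta+1$.

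**The learning problem.** Fix a degree $n\ge1$. Let $b$ range over the $2d$ centers $\pm3\sqrt d\,B\,\mathbf e_j$, where the $\mathbf e_j$ are the coordinate vectors. Let $\Pi_b$ be the orthogonal projection of $L^2(\gamma_b)$ onto polynomials of degree at most $n$. Set
$$k_b(x,z)=\sum_{|\alpha|\le n}H_\alpha(x-b)\tilde H_\alpha(z-b),\qquad \hat h_b=\frac1T\sum_{t=1}^Tk_b(\cdot,Z_t),\qquad \hat y_b=\frac1T\sum_{t=1}^TY_t\,k_b(\cdot,Z_t).$$
The estimator $\hat f$ is any measurable choice that minimizes over $\mathscr F$, to within $1/T$,
$$\mathcal L(g)+\lambda\Psi(g),\qquad \mathcal L(g)=\sum_b\|\hat y_b-\Pi_b(g\hat h_b)\|^2_{\gamma_b}. \tag{3.1}$$
This problem is convex when $\mathscr D$ is linear and $\mathscr F$ is convex.

Unless stated otherwise, positive constants $c,C$ and the meaning of "sufficiently large" depend only on the dimensions and on the parameters in the assumptions.

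## 4 Error bounds

### 4.1 The idea

Let $h_b$ be the density, with respect to $\gamma_b$, of the random measure $T^{-1}\sum_tN(M_t,I)$. By (2.2), $\hat h_b$ and $\hat y_b$ estimate the low-degree parts of $h_b$ and $f_\star h_b$. We denote the total error by
$$\mathcal E=\sum_b\big(\|\hat y_b-\Pi_b(f_\star h_b)\|_{\gamma_b}+B\|\hat h_b-h_b\|_{\gamma_b}\big)^2.$$

**Proposition 4.1.** Let Assumptions 1–3 hold and set $w=\hat f-f_\star$. Then
$$\|w\|^2_{L^2(\mathbb P_X)}\le\sum_b\|wh_b\|^2_{\gamma_b}, \tag{4.1}$$
$$\sum_b\|\Pi_b(wh_b)\|^2_{\gamma_b}+\lambda\Psi(\hat f)\le4\mathcal E+2\lambda\Psi(f_\star)+2/T, \tag{4.2}$$
$$\mathbb E\,\mathcal E\le Ce^{C\sqrt n}\,\frac{(1+\sigma^2)^n}{T}+\frac{C^n}{n!}. \tag{4.3}$$

The proof is in Appendix A. The data thus reveal $wh_b$ up to a degree of order $\log T$. A rough function keeps a substantial part of its norm above that degree, which explains the usual logarithmic rates.

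The error $w$, however, is a difference of two approximate solutions. Under a Gaussian weight, a bounded function of norm at least $T^{-1/2}$ has most of its mass within distance $O(\sqrt{\log T})$ of the origin. There the weight varies on the scale $(\log T)^{-1/2}$, and ellipticity prevents $w$ from oscillating on a much finer scale. Hence a fixed fraction of the norm of $wh_b$ lies in degrees $O(\log T)$, where the data can detect it.

### 4.2 Result for general elliptic operators

**Theorem 4.2.** Let Assumptions 1–4 hold and take $\lambda=n^{-m}$. There is $C_*$, depending only on $d,K,\theta$, such that for sufficiently large $n$ and every realization of the data,
$$\|\hat f-f_\star\|^2_{L^2(\mathbb P_X)}\le C\Big(\frac{\Psi(f_\star)}{n^m}+\mathcal E+\frac1T+e^{-n/C_*}\Big).$$

*Proof (Sketch).* The part of $wh_b$ above degree $n$ is controlled by its increments at distance $n^{-1/2}$. Assumption 4, applied at a larger scale, makes these increments small compared with $wh_b$ itself. The full proof is in Appendix B. ∎

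### 4.3 Result for operators of Schrödinger type

**Theorem 4.3.** Let Assumptions 1–3 and 5 hold, and fix $\eta>0$. Take $n\ge(2+\eta)L_T$ and $\lambda=n^{-2}$. For sufficiently large $T$ and every realization of the data,
$$\|\hat f-f_\star\|^2_{L^2(\mathbb P_X)}\le C\big(\Psi(f_\star)+n^2(\mathcal E+1/T)\big).$$
Here the constants may also depend on $\eta$.

*Proof (Sketch).* The mean Hermite degree of $w$ is a frequency function in the sense of unique continuation. A frequency $N$ forces the squared norm of $w$ to grow by about $N^{N/2}$ as the Gaussian weight is widened. Since $w$ is bounded, this limits $N$. The full proof is in Appendix C. ∎

## 5 Convergence rates

### 5.1 Upper bounds

**Theorem 5.1.** Let Assumptions 1–4 hold. Set $\beta=1/(1+C_*\ell)$, $n=\lceil C_*\beta\log T\rceil$ and $\lambda=n^{-m}$. For sufficiently large $T$,
$$\mathbb E\|\hat f-f_\star\|^2_{L^2(\mathbb P_X)}\le C\frac{\Psi(f_\star)}{(\log T)^m}+C\frac{e^{C\sqrt{\log T}}}{T^\beta}.$$

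*Proof.* Insert (4.3) into Theorem 4.2. We have $e^{-n/C_*}\le T^{-\beta}$, $(1+\sigma^2)^n/T\le(1+\sigma^2)T^{-\beta}$ and $C^n/n!=O(e^{-n/C_*})$. ∎

**Theorem 5.2.** In the setting of Theorem 4.3, take $n=\lceil(2+\eta)L_T\rceil$. For sufficiently large $T$,
$$\mathbb E\|\hat f-f_\star\|^2_{L^2(\mathbb P_X)}\le C\Psi(f_\star)+Ce^{C\sqrt{L_T}}\,\frac{(1+\sigma^2)^{(2+\eta)L_T}}T.$$
In particular, exact alignment gives the rate $T^{-1+o(1)}$ in every dimension and at every noise level.

*Proof.* Insert (4.3) into Theorem 4.3, and note that $C^n/n!=T^{-2-\eta+o(1)}$. ∎

In both theorems the tuning does not depend on $\Psi(f_\star)$, and $\Psi(f_\star)=0$ is allowed.

### 5.2 Optimality

Consider system (1.1) with $X_0=0$ and a fixed $\sigma>0$. For a class $\mathscr C$, define the minimax risk
$$\mathcal R_T(\mathscr C)=\inf_{\hat f}\sup_{f_\star\in\mathscr C}\mathbb E\|\hat f-f_\star\|^2_{L^2(\mathbb P_X)}.$$
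The infimum is over all estimators, which may use $\mathscr C$ and $\sigma$. Let $\mathscr S(\mathscr D,\psi)$ be the set of $g$ in the domain of $\mathscr D$ with $|g|\le B$ and $\|\mathscr D(g)\|^2_\infty\le\psi$.

**Theorem 5.3.** (a) For the Helmholtz equation in dimension $d\ge2$,
$$\mathcal R_T\big(\mathscr S(\Delta+1,0)\big)=\frac1T(1+\sigma^2)^{(1+o(1))L_T}.$$
(b) For $d\ge4$ and $K>0$, with the supremum over matrix-valued potentials $V(x)$,
$$\sup_{\|V\|_\infty\le K}\mathcal R_T\big(\mathscr S(\Delta-V,0)\big)=\frac1T(1+\sigma^2)^{(2+o(1))L_T}.$$

The next result shows that both terms of Theorem 5.1 are needed.

**Theorem 5.4.** (a) Let $d\ge2$. A ball of $C^s(\mathbb R^d;\mathbb R^d)$ centered at zero has minimax risk at least $c(\log T)^{-s}$. If $\mathscr D=\sum_{|\alpha|\le m}p_\alpha\partial^\alpha$ has bounded coefficients, then for all $\psi\in(0,1]$,
$$\mathcal R_T\big(\mathscr S(\mathscr D,\psi)\big)\ge c\,\psi\,(\log T)^{-m}.$$
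Here $c$ also depends on the ball or on $\mathscr D$.

(b) Let $d\ge3$. There is a fixed scalar operator of the form in case 1, acting componentwise, with
$$\mathcal R_T\big(\mathscr S(\mathscr D,0)\big)\ge T^{-1+\sigma^2/(2+2\sigma^2)-o(1)}.$$

(c) Let $d\ge6$ and $\ell\ge3$. There are operators $\mathscr D_T=\Delta-V_0-V_1\nabla$, with matrix-valued coefficients bounded by an absolute constant, such that
$$\mathcal R_T\big(\mathscr S(\mathscr D_T,0)\big)\ge T^{-2\log(2e\ell)/\ell-o(1)}.$$

*Proof (Sketch).* Each lower bound compares two solutions that the sensor cannot distinguish. Both theorems are proved in full in Appendix D. ∎

By (a), for operators as in case 2 the minimax risk is of exact order $\psi/(\log T)^m$ whenever $T^{-\beta/2}\le\psi\le1$. By (b), the loss $1-\beta$ has the correct order $\sigma^2$ for small noise. By (c), the decay of $\beta$ for large noise is correct up to a factor $\log\ell$.

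### 5.3 Unbounded dynamics

Polynomial rates also hold for stable systems of linear growth.

**Theorem 5.5.** Let Assumptions 1–4 hold with $q=\infty$, but with the two boundedness conditions replaced by $\mathbb E\,e^{|M_t|^2/B^2}\le2$ and $|g(x)|\le B(1+|x|)$. Then there is an estimator such that, for sufficiently large $T$,
$$\mathbb E\|\hat f-f_\star\|^2_{L^2(\mathbb P_X)}\le C\Big(\frac{\Psi(f_\star)}{(\log T)^m}\Big)^{c}+CT^{-c}.$$

The proof is in Appendix E. For (1.1) with $X_0$ fixed, the condition on $M_t$ holds for some $B$ whenever $|f_\star(x)|\le a|x|+a'$ with $a<1$. This follows from the triangle inequality for the sub-Gaussian norm.

## 6 Related work and discussion

**Theoretical analysis of physics-informed learning.** Doumèche et al. (2024) and Brogat-Motte et al. (2026) analyze physics-informed kernel methods. Our question, and the split into a slow and a fast term, come from Scampicchio et al. (2025). Their covering bound takes the kernel of an elliptic operator to be finite-dimensional. Without boundary conditions this fails for $d\ge2$, as harmonic polynomials show. Indeed, Doumèche (2026, Proposition 4.2) proves the lower bound $T^{-2s/(2s+d-1)}$ for constant-coefficient elliptic equations on domains with a flat face. We use none of these results. At $\sigma=0$, Theorem 5.1 shows that the rate $1/T$ does hold up to $T^{o(1)}$ when the state space has no boundary.

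**Errors in variables.** The logarithmic rate under Gaussian input noise is due to Fan and Truong (1993), and Theorem 5.4(a) is a bound of their type. Faster rates are known under supersmoothness (Comte and Taupin, 2007), and for parametric models under smoothness conditions (Butucea and Taupin, 2008). Identity (2.2) is classical (Stefanski, 1989), and Wu and Yang (2020) use it to estimate Gaussian mixtures. We know of no earlier polynomial rate under Gaussian input noise for solutions of rough elliptic equations.

| Work | Inputs | Exact prior | Rate |
|---|---|---|---|
| Fan and Truong (1993) | noisy, i.i.d., $d=1$ | smoothness $s$ | $(\log T)^{-s}$ |
| Doumèche (2026) | exact, i.i.d., bounded domain | smoothness $s$, constant-coefficient elliptic | $T^{-2s/(2s+d-1)}$ |
| Theorem 5.1 | noisy, dependent, $\mathbb R^d$ | rough or nonlinear elliptic | $T^{-\beta+o(1)}$ |
| Theorem 5.2 | noisy, dependent, $\mathbb R^d$ | $\Delta f=F(x,f)$ | $T^{-1+o(1)}$ |

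**Tools from elliptic theory.** Combining a Poincaré inequality with a reverse one is a known way to control spaces of solutions (Bebendorf and Hackbusch, 2003; Kleiner, 2010). Lemma B.1 adapts this idea to Hermite degrees. Lemma C.1 is the frequency computation of Poon (1996); see also Camliyurt and Kukavica (2018). It corresponds to the exponent $4/3$ in quantitative unique continuation (Meshkov, 1992; Bourgain and Kenig, 2005). Lemma D.3 is a simplified, vector-valued form of the constructions of Meshkov (1992) and Davey (2014).

**Learning from dependent data.** Ziemann and Tu (2022) confine the effect of mixing to a burn-in time. We compare empirical moments with their conditional means, so every stochastic error is a martingale and no mixing coefficient appears. Our constants do depend on $B$.

**Limitations.** Both noises are Gaussian with known variances, and the equation is known on all of $\mathbb R^d$. The worst-case operators in Theorems 5.3(b) and 5.4(c) are systems and depend on $T$. We do not determine the exact exponent for general elliptic operators, and we do not study the cost of solving (3.1).

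## 7 Conclusions

With exact inputs on a bounded domain, an elliptic equation saves one dimension. In the noisy-sensor model studied here, it reduces the sample complexity from exponential to polynomial. For equations of Schrödinger type, it restores the parametric rate up to a subpolynomial factor, whose worst-case exponent we have identified.

---

# Technical appendix

Appendix A treats the estimator, and Appendices B and C prove the two error bounds. Appendix D proves the optimality results, and Appendix E covers unbounded dynamics.

Whenever a center $b$ is fixed, we translate coordinates so that $b=0$ and drop the subscript. Then, with $A=(1+3\sqrt d)B$,
$$h(x)=\frac1T\sum_te^{x\cdot a_t-|a_t|^2/2},\qquad |a_t|\le A. \tag{$*$}$$
In particular, $h(x)\le e^{A|x|}$ and $|\nabla h|\le Ah$.

## A Proof of Proposition 4.1

**Comparison of norms.** In the original coordinates, both $h_0$ and $d\mu_t/d\gamma$ lie between $e^{-B|x|-B^2/2}$ and $e^{B|x|}$. Moreover,
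$$h_b^2\,d\gamma_b=h_0^2\,e^{-b\cdot x+|b|^2/2}\,d\gamma.$$
For each $x$, some center satisfies $-b\cdot x\ge3B|x|$, and every center has $|b|^2/2\ge B^2$. Hence $\sum_bh_b^2\,d\gamma_b\ge e^{B|x|}d\gamma\ge d\mu_t$, which gives (4.1).

**Basic inequality.** For $g\in\mathscr F$, the triangle inequality and $|g|\le B$ give
$$\Big|\mathcal L(g)^{1/2}-\Big(\sum_b\|\Pi_b((g-f_\star)h_b)\|_{\gamma_b}^2\Big)^{1/2}\Big|\le\mathcal E^{1/2}.$$
Thus $\mathcal L(f_\star)\le\mathcal E$ and $\sum_b\|\Pi_b(wh_b)\|_{\gamma_b}^2\le2\mathcal L(\hat f)+2\mathcal E$. By definition of $\hat f$, we also have $\mathcal L(\hat f)+\lambda\Psi(\hat f)\le\mathcal E+\lambda\Psi(f_\star)+1/T$. Together these give (4.2).

**Stochastic error.** Fix a center. By (2.1), a polynomial $P$ of degree at most $n$ satisfies $\|a\cdot\nabla P\|_\gamma\le|a|\sqrt n\|P\|_\gamma$. Taylor's formula then gives $\|P(\cdot+a)\|_\gamma\le e^{|a|\sqrt n}\|P\|_\gamma$. Given $\mathcal G_{t-1}$, we have $\rho Z_t\sim N(\rho a_t,I)$. So for $|\alpha|\le n$,
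$$\mathbb E\,\tilde H_\alpha(Z_t)^2\le(1+\sigma^2)^ne^{2A\sqrt n}.$$

By (2.2), the coefficient of $H_\alpha$ in $\hat y-\Pi(f_\star h)$ equals
$$\frac1T\sum_t\big(Y_t-f_\star(X_t)\big)\tilde H_\alpha(Z_t)+\frac1T\sum_t\Big(f_\star(X_t)\tilde H_\alpha(Z_t)-\mathbb E\big[f_\star(X_t)\tilde H_\alpha(Z_t)\mid\mathcal G_{t-1}\big]\Big).$$
Both sums are martingales. The second moment is therefore at most $2(\sigma_Y^2+B^2)(1+\sigma^2)^ne^{2A\sqrt n}/T$. The same argument applies to $\hat h-\Pi h$, and there are at most $(n+1)^d$ coefficients.

Finally, the degree-$k$ component of $e^{x\cdot a-|a|^2/2}$ has squared norm $|a|^{2k}/k!$. Hence $\|h-\Pi h\|_\gamma^2\le e^{A^2}A^{2n}/n!$. This proves (4.3). ∎

## B General elliptic operators

**Lemma B.1.** Let Assumption 4 hold and let $A_0\ge1$. There is $\eta\in(0,1)$, depending only on $d,K,\theta,A_0$, with the following property. Let $n\ge4$ and $R=\eta\sqrt n\ge1$. Let $h\in L^2(\gamma)$ be positive and $C^1$, with $|\nabla\log h|\le A_0R$ on $\mathbb B(0,R+3)$. For $w,e$ as in Assumption 4, set $v=wh$ and $d\pi=h^2d\gamma$, and suppose that $v\in L^4(\gamma)$. Then
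$$\|v\|_\gamma^2\le2\|\Pi v\|_\gamma^2+Cn^{-m}\Theta+Ce^{-R^2/8}\|v\|^2_{L^4(\gamma)},\qquad \Theta=\pi(\mathbb R^d)^{1-2/q}\|e\|^2_{L^q(\pi)}.$$
Assumption 4 is used only at the radius $r=1/R$.

*Proof.* In this proof, $C_0$ denotes constants depending only on $d,K,A_0$.

**Step 1: from degrees to increments.** Let $X,\xi\sim\gamma$ be independent, and set $X'=\sqrt{1-1/n}\,X+\xi/\sqrt n$. By (2.1),
$$\mathbb E|v(X')-v(X)|^2=2\sum_\alpha\big(1-(1-1/n)^{|\alpha|/2}\big)|v_\alpha|^2\ge\tfrac34\|v-\Pi v\|^2_\gamma.$$
We have $\mathbb P(|X|>R)\le2^{d/2}e^{-R^2/4}$. By Cauchy–Schwarz, this event contributes at most $C_0e^{-R^2/8}\|v\|^2_{L^4(\gamma)}$ to the expectation.

Given $X=x$ with $|x|\le R$, the increment $X'-X$ is Gaussian with covariance $I/n$ and mean of length at most $n^{-1/2}$. Its density is therefore at most $C_0$ times that of $N(0,2I/n)$. Setting
$$\mathcal I(y)=\int_{|x|\le R}|v(x+y)-v(x)|^2\,d\gamma(x),$$
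we obtain
$$\|v-\Pi v\|_\gamma^2\le C_0\,\mathbb E\,\mathcal I\big(\sqrt{2/n}\,\xi\big)+C_0e^{-R^2/8}\|v\|^2_{L^4(\gamma)}. \tag{B.1}$$

**Step 2: short increments.** Let $|y|\le r=1/R$. Cover $\mathbb B(0,R)$ by balls $\mathbb B_i=\mathbb B(x_i,r)$ with $|x_i|\le R$, whose triples have bounded overlap. On each triple, $h$ and the density of $\gamma$ vary by a factor at most $C_0$. For $x\in\mathbb B_i$,
$$|v(x+y)-v(x)|\le C_0h(x)\big(|w(x+y)-w(x)|+R|y|\,|w(x)|\big).$$
Applying Assumption 4 on each ball and summing gives
$$\mathcal I(y)\le C_0(R|y|)^{2\theta}\Big(\|v\|_\gamma^2+R^{-2m}\sum_i\pi(\mathbb B_i)[e]^2_{q,x_i,3r}\Big).$$
By Hölder's inequality, the last sum is at most $C_0\Theta$.

**Step 3: all increments.** For any $y$, a change of variables gives $\mathcal I(y)\le4e^{R|y|+|y|^2/2}\|v\|_\gamma^2$. We use this bound when $R|y|>1$ and Step 2 otherwise. For all $y$,
$$\mathcal I(y)\le C_0(R|y|)^{2\theta}e^{R|y|+|y|^2/2}\big(\|v\|_\gamma^2+R^{-2m}\Theta\big).$$
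At $y=\sqrt{2/n}\,\xi$ we have $R|y|=\sqrt2\,\eta|\xi|$ and $|y|^2/2\le|\xi|^2/4$. So the first term on the right of (B.1) is at most $C_0\eta^{2\theta}(\|v\|_\gamma^2+R^{-2m}\Theta)$.

Choose $\eta$ so that $C_0\eta^{2\theta}\le1/2$. The claim follows from $\|v\|_\gamma^2=\|\Pi v\|_\gamma^2+\|v-\Pi v\|_\gamma^2$. ∎

**Proof of Theorem 4.2.** Fix a center and apply Lemma B.1 to $w=\hat f-f_\star$ with $A_0=1$. By $(*)$, this is allowed once $R\ge A$. Also by $(*)$, $\|v\|_{L^4(\gamma)}\le C$, and $\pi$ is at most a constant times the translate of $\mu$. Hence $\Theta\le C(\Psi(\hat f)+\Psi(f_\star))$. Sum over the centers and apply (4.1) and (4.2) with $\lambda=n^{-m}$. The claim follows with $C_*=8/\eta^2$. ∎

## C Operators of Schrödinger type

**Lemma C.1.** Let $u\in H^2_{\rm loc}(\mathbb R^d;\mathbb R^k)$ be bounded and not identically zero, with $|\Delta u|\le K|u|$. For every $t>1$,
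$$\frac{\|\nabla u\|_\gamma^2}{\|u\|_\gamma^2}\,\log t\le\log\frac{\|u\|_\infty^2}{\|u\|_\gamma^2}+\frac{K^2t^2}{16}+Kt.$$

*Proof.* Since $u$ and $\Delta u$ are bounded, $\nabla u$ is bounded and $\nabla^2u$ is uniformly locally square integrable. This justifies the differentiations and integrations by parts below.

Take norms and inner products in $L^2(N(0,tI))$, and set
$$I(t)=\|u\|^2,\qquad G(t)=\|\nabla u\|^2,\qquad \mathcal N=tG/I,\qquad P=(x\cdot\nabla u)/t.$$
We use two identities:
$$\frac d{dt}\int\phi\,dN(0,tI)=\frac1{2t}\int x\cdot\nabla\phi\,dN(0,tI),\qquad \langle\nabla u,\nabla\phi\rangle=\langle P-\Delta u,\phi\rangle.$$
They give
$$I'=\langle u,P\rangle,\qquad G=\langle u,P-\Delta u\rangle,\qquad (tG)'=t\langle\nabla u,\nabla P\rangle=t\langle P-\Delta u,P\rangle.$$
Put $S=P-\frac12\Delta u$. By Cauchy–Schwarz,
$$\mathcal N'=\frac t{I^2}\Big(I\|S\|^2-\langle u,S\rangle^2-\tfrac14I\|\Delta u\|^2+\tfrac14\langle u,\Delta u\rangle^2\Big)\ge-\frac{K^2t}4.$$
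Therefore
$$\frac{tI'}I=\mathcal N+\frac{t\langle u,\Delta u\rangle}I\ge\mathcal N(1)-\frac{K^2t^2}8-Kt.$$
Integrate against $dt/t$ starting from $1$, and use $I(t)\le\|u\|_\infty^2$. ∎

**Proof of Theorem 4.3.** Let $w=\hat f-f_\star$ and $\delta^2=\|\mathscr D(\hat f)-\mathscr D(f_\star)\|_\infty^2+1/T$. Append a constant component to form $u=(w,\delta)$. Then $|\Delta u|\le K|w|+\delta\le(K+1)|u|$. Every translate of $u$ satisfies $\|u\|_\infty^2/\|u\|_\gamma^2\le1+4B^2T$.

Apply Lemma C.1 with $t=\sqrt{\log T}/\log\log T$. For all $a\in\mathbb R^d$,
$$\|\nabla w\|^2_{\gamma_a}\le N_T\big(\|w\|^2_{\gamma_a}+\delta^2\big),\qquad N_T=(2+o(1))L_T, \tag{C.1}$$
where $N_T$ depends only on $T,K,B$.

Fix a center and let $v=wh$. By $(*)$,
$$h^2\,d\gamma=T^{-2}\sum_{s,t}e^{a_s\cdot a_t}\,d\gamma_{a_s+a_t}.$$
Averaging (C.1) with these weights gives $\|h\nabla w\|_\gamma^2\le N_T(\|v\|_\gamma^2+e^{A^2}\delta^2)$. Since $|\nabla h|\le Ah$, identity (2.1) yields
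$$\|v-\Pi v\|^2_\gamma\le\frac{\|\nabla v\|_\gamma^2}n\le\frac{(\sqrt{N_T}+A)^2}{n}\big(\|v\|_\gamma^2+e^{A^2}\delta^2\big).$$
For large $T$, the last fraction is at most $(2+\eta/2)/(2+\eta)<1$. Hence $\|v\|_\gamma^2\le C(\|\Pi v\|_\gamma^2+\delta^2)$.

Finally, $\delta^2\le2\Psi(\hat f)+2\Psi(f_\star)+1/T$. Sum over the centers and apply (4.1) and (4.2) with $\lambda=n^{-2}$. ∎

## D Proofs of the optimality results

### D.1 Two testing bounds

Let $\mathbb P_f$ be the law of $(Z_1,\dots,Z_{T+1})$ under (1.1). Write $U=U_\rho$, $f_a=f(\cdot+a)$ and
$$\|u\|_-^2=\int|u|^2e^{-B|x|-B^2/2}\,d\gamma.$$
The trajectory norm dominates $\|\cdot\|_-$ whenever $|f_\star|\le B$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) therefore gives, for $f,f'$ bounded by $B$,
$$\mathrm{TV}(\mathbb P_f,\mathbb P_{f'})\le\tfrac12\quad\Longrightarrow\quad\mathcal R_T(\{f,f'\})\ge\tfrac1{16}\|f-f'\|_-^2. \tag{D.1}$$
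By Pinsker's inequality, the hypothesis holds when the Kullback–Leibler divergence is at most $1/2$.

**Lemma D.1.** If $|f|\le B$ and $f(0)=0$, then
$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_0)\le CT\sup_{|a|\le B}\big(\|Uf_a\|_\gamma^2+\|U(|f_a|^2)\|_\gamma^2\big).$$

*Proof.* Under $\mathbb P_0$, the $Z_t$ are i.i.d. $N(0,\rho^{-2}I)$. Under $\mathbb P_f$, $Z_1$ has this same law. Apply the chain rule. By convexity, the term for $Z_{t+1}$ can only increase if we also condition on $X_0,\dots,X_{t-1}$.

Set $a=f(X_{t-1})$. Given $a$, the vector $\zeta=\rho(Z_t-a)$ has law $\gamma$. The conditional law of $X_t$ is $N(a+\rho\zeta,(1-\rho^2)I)$. Let $X,X'$ be independent draws from this law. The conditional divergence is at most the $\chi^2$ divergence, which is
$$\mathbb E\,e^{\rho^2f(X)\cdot f(X')}-1\le|\mathbb Ef(X)|^2+C\big(\mathbb E|f(X)|^2\big)^2=|Uf_a(\zeta)|^2+C\,U(|f_a|^2)(\zeta)^2.$$
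Integrate over $\zeta$ and sum over $t$. ∎

**Lemma D.2.** Let $u:\mathbb R^j\to\mathbb R^k$ with $u(0)=0$ and $j+k\le d$. Let $f_\pm(x)$ equal $\pm u(x_1,\dots,x_j)$ in coordinates $j+1,\dots,j+k$, and zero in the others. Let $\varphi$ be the density of $N(0,\rho^{-2}I_k)$, and set $\Gamma(x,y)=\varphi(y-u(x))-\varphi(y+u(x))$. Then
$$\mathrm{TV}(\mathbb P_{f_+},\mathbb P_{f_-})\le\frac T2\int\|U\Gamma(\cdot,y)\|_{L^1(\gamma)}\,dy.$$

*Proof.* Pair the first $j$ coordinates of $\rho Z_t$ with coordinates $j+1,\dots,j+k$ of $Z_{t+1}$. These $T$ pairs are i.i.d., with density $U[\varphi(y\mp u(\cdot))](\zeta)$ relative to $d\gamma(\zeta)\,dy$. The remaining observations are independent of the pairs, and their law does not depend on the sign. ∎

### D.2 A solution whose frequency drops quickly

From now on, $z=x_1+ix_2=re^{i\vartheta}$, and $\mathbb C^2$ is identified with $\mathbb R^4$.

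**Lemma D.3.** Let $N=k^2$ for an integer $k\ge1$, and let $\omega\ge1$ and $R\ge k\omega$. There is a smooth $u:\mathbb R^2\to\mathbb C^2$ such that $u=(z^N,0)$ for $r\le R$ and $|u|\le\min(r,2R)^N$ everywhere. With an absolute constant $C$, it satisfies
$$|\Delta u|\le C\Big(\frac1{\omega^2}+\frac N{\omega R}\Big)|u|\qquad\text{and}\qquad|\Delta u|\le C(|u|+|\nabla u|).$$

*Proof.* For $0\le j\le k$ set $r_j=R+j\omega\le2R$ and $N_j=N-jk$. Let $P_j=c_jz^{N_j}$, where $c_0=1$ and $c_{j+1}=c_jr_j^k$. Place $P_j$ in the first complex coordinate if $j$ is even, and in the second if $j$ is odd.

Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ near $0$ and to $0$ near $1$. Define $u=P_0$ for $r\le r_0$, and let $u$ be the constant $P_k$ for $r\ge r_k$. On $r_j\le r\le r_{j+1}$, set
$$u=\chi_jP_j+(1-\chi_j)P_{j+1},\qquad\chi_j=\chi\big((r-r_j)/\omega\big).$$

The ratio $|P_{j+1}|/|P_j|=(r_j/r)^k$ is at most $1$ for $r\ge r_j$. This gives $|u|\le\min(r,2R)^N$. On the $j$-th annulus the ratio is at least $1/e$, and the two terms of $u$ are orthogonal. So $|u|\ge c|P_j|$ there.

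For radial $\phi$ we have $\Delta(\phi P_j)=(\phi''+(2N_j+1)\phi'/r)P_j$. Hence, on the $j$-th annulus,
$$|\Delta u|\le C\Big(\frac1{\omega^2}+\frac{N_j+1}{\omega r}\Big)|u|.$$
This gives the first differential inequality. For the second, use $|\nabla u|\ge|\partial_\vartheta u|/r\ge N_{j+1}|u|/r$ and $(k+1)/r\le2$. Outside the annuli, $\Delta u=0$. ∎

We also record three estimates involving $m_N=\int r^{2N}d\gamma=2^NN!$. Minkowski's inequality, together with $\|r\|_{L^{2N}(\gamma)}\ge c\sqrt N$ and $m_{2N}\le4^Nm_N^2$, gives
$$\int(\rho r+B)^{2N}d\gamma\le\rho^{2N}m_Ne^{C\sqrt N},\qquad\int(r+B)^{4N}d\gamma\le C^Nm_N^2. \tag{D.2}$$
Under the probability measure $r^{2N}d\gamma/m_N$, the mean of $r^2$ is $2N+2$. By Markov's inequality, for $N\ge8$,
$$|f|\ge\varepsilon r^N/4\ \text{ on }\{r^2\le3N\}\quad\Longrightarrow\quad\|f\|_-^2\ge\varepsilon^2m_Ne^{-C\sqrt N}. \tag{D.3}$$

### D.3 Proof of Theorem 5.3

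**Upper bounds.** Part (b) follows from Theorem 5.2, whose constants are uniform in $V$, by letting $\eta\to0$.

For (a), take $\mathscr F=\mathscr S(\Delta+1,0)$. The Fourier transform of $w=\hat f-f_\star$ is supported on the unit sphere, so Bernstein's inequality gives $|\partial^\alpha w|\le2B$. By $(*)$, $v=wh$ then satisfies $|\partial^\alpha v|\le2B(1+A)^{|\alpha|}h$. Since $v_\alpha=(\alpha!)^{-1/2}\int\partial^\alpha v\,d\gamma$, we obtain $\|v-\Pi v\|_\gamma^2\le C^n/n!$. With $n=\lceil(1+\eta)L_T\rceil$ this is $o(1/T)$, and Proposition 4.1 gives the bound.

**Lower bounds.** Fix $\eta\in(0,1)$. We test $0$ against a solution $f$ that resembles $\varepsilon z^N$, with $N$ of order $L_T$. The amplitude is defined by
$$\varepsilon^2m_N=T^{-1}\rho^{-2N}e^{-C_1\sqrt N},$$
where $C_1$ is a large constant. Unused components of $f$ are zero.

*Case (a).* Let $N=\lfloor(1-\eta)L_T\rfloor$ and $f=\varepsilon2^NN!\,J_N(r)e^{iN\vartheta}$, where $J_N$ is the Bessel function. Then $\Delta f+f=0$.

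The standard bound $|J_N(r)|\le\min\{1,(r/2)^N/N!\}$ gives $|f|\le\varepsilon r^N$ and $\|f\|_\infty^2\le C^NN!/T\to0$. The alternating power series of $J_N$ gives $|f|\ge\varepsilon r^N/4$ for $r^2\le3N$. Also $Uf_a(x)=e^{-(1-\rho^2)/2}f(a+\rho x)$, so $|Uf_a|\le\varepsilon(\rho r+B)^N$.

*Case (b).* Let $N$ be the largest perfect square below $(2-\eta)L_T$. Take $u$ from Lemma D.3 with $\omega=\Lambda N^{1/4}$ and $R=\Lambda N^{3/4}$. Choose the constant $\Lambda\ge1$ so large that $|\Delta u|\le K|u|$. Set $V=(\Delta u)u^\top/|u|^2$ where $u\ne0$, and $V=0$ elsewhere.

Then $f=\varepsilon u$ solves $\Delta f=Vf$, with $\|V\|_\infty\le K$, and
$$\|f\|_\infty^2\le\varepsilon^2(2R)^{2N}\le C^NN^{N/2}/T\to0.$$
The function $z^N$ is harmonic, and $|f-(\varepsilon z^N,0)|\le2\varepsilon r^N\mathbf 1_{r>R}$. The mean value property and Cauchy–Schwarz give
$$\|Uf_a\|_\gamma\le\varepsilon\|(\rho r+B)^N\|_\gamma+\varepsilon C^N\sqrt{m_N}\,e^{-cN^{3/2}}.$$

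*Conclusion.* In both cases, (D.2) gives, for large $T$,
$$\|Uf_a\|_\gamma^2\le T^{-1}e^{(C-C_1)\sqrt N},\qquad\|U(|f_a|^2)\|_\gamma^2\le C^N(\varepsilon^2m_N)^2=T^{-2+o(1)}.$$
For $C_1>C$, Lemma D.1 shows that $\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_0)\to0$. By (D.1) and (D.3), the minimax risk is at least $T^{-1}(1+\sigma^2)^Ne^{-O(\sqrt N)}$. Let $\eta\to0$. ∎

### D.4 Proof of Theorem 5.4

**(a)** Apply Lemma D.2 to $u=\delta\sin(\kappa x_1)$, with $\kappa^2=2\log(8T)/(1-\rho^2)$. Shifting $x_1$ by $\pi/\kappa$ changes the sign of $\Gamma$. Hence
$$\Gamma(x,y)=\sum_{j\text{ odd}}\Gamma_j(y)e^{ij\kappa x_1},\qquad\int|\Gamma_j|\,dy\le2.$$
Since $|Ue^{ij\kappa x_1}|=(8T)^{-j^2}$, the total variation is at most $1/2$. By (D.1), the risk is at least $c\delta^2$. For the $C^s$ ball take $\delta=c\kappa^{-s}$. For $\mathscr S(\mathscr D,\psi)$ take $\delta=c\sqrt\psi\,\kappa^{-m}$.

**(b)** We use the following theorem of Filonov (2001). On $\mathbb R^3$ there are a bounded, uniformly positive matrix field $a$, a number $\lambda_0$, and a nonzero smooth function $u_0$ of compact support with $\operatorname{div}(a\nabla u_0)+\lambda_0u_0=0$.

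Restrict $a$ to a cube containing the support in its interior, and extend it periodically. For $d>3$, add the Laplacian in the remaining variables. Every lattice translate of $u_0$ then solves the resulting equation. Let $f$ be a small fixed multiple of the translate centered at distance $R$ from the origin, placed in the first component.

Nelson's hypercontractive inequality states that $\|U\phi\|_\gamma\le\|\phi\|_{L^{1+\rho^2}(\gamma)}$ (Janson, 1997, Chapter 5). With Lemma D.1 it gives
$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_0)\le CTe^{-(R-C)^2/(1+\rho^2)}.$$
This is at most $1/2$ for some lattice point with $R=\sqrt{(1+\rho^2)\log T}+O(1)$. For that point,
$$\|f\|_-^2\ge ce^{-R^2/2-CR}=T^{-(1+\rho^2)/2-o(1)}.$$
Since $(1+\rho^2)/2=1-\sigma^2/(2+2\sigma^2)$, the claim follows from (D.1).

**(c)** Take $u$ from Lemma D.3 with $\omega=1$ and $R=\sqrt{\ell N}$, and set $\varepsilon=B(2R)^{-N}$. Define
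$$(V_0,V_1)=\frac{\Delta u\,(u,\nabla u)^\top}{|u|^2+|\nabla u|^2}$$
where $u\ne0$, and zero elsewhere. These coefficients are bounded by an absolute constant, and $\Delta u=V_0u+V_1\nabla u$. Let them act on components $3,\dots,6$, and apply Lemma D.2 to $\varepsilon u$.

Replacing $u$ by $u\mathbf 1_{r\le R}$ changes the integral in that lemma by at most $2\gamma(r>R)=2\rho^N$. After this replacement, rotation by $\pi/N$ changes the sign of $\Gamma(\cdot,y)$. So $\Gamma(\cdot,y)$ is orthogonal to all polynomials of degree less than $N$, and
$$\|U\Gamma(\cdot,y)\|_\gamma\le2\rho^N\sup_{|a|\le B}\varphi(y-a).$$
The total variation is therefore at most $CT\rho^N$.

Let $N$ be the smallest perfect square for which this is at most $1/2$. Then $N=(2+o(1))(\log T)/\ell$. Since $R^2\ge3N$, (D.1) and (D.3) show that the risk is at least
$$c\,\varepsilon^2m_Ne^{-C\sqrt N}\ge c(2e\ell)^{-N}e^{-C\sqrt N}=T^{-2\log(2e\ell)/\ell-o(1)}.\qquad∎$$

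## E Proof of Theorem 5.5

**Rescaling.** Divide $X_t,Z_t,M_t$ by a large constant, keeping the same notation. The process noise now has variance $\tau^2$, and we may suppose that
$$\tau^2+\sigma^2\le\tfrac18,\qquad\mathbb E\,e^{4|M_t|^2}\le2,\qquad|g(x)|\le C(1+|x|).$$
Then $\mathbb Ee^{|X_t|^2}+\mathbb Ee^{|Z_t|^2}\le C$. Assumption 4 still holds at sufficiently small radii, with a new constant $K$.

Use (3.1) in these coordinates, with the single center $0$, $n=\lceil\frac14\log T\rceil$ and $\lambda=n^{-m}$. Let $h$ be the density of $T^{-1}\sum_tN(M_t,\tau^2I)$ relative to $\gamma$. Inequality (4.2) holds with $C\|(1+|x|)(\hat h-h)\|_\gamma$ in place of $B\|\hat h-h\|_\gamma$ in the definition of $\mathcal E$.

**Stochastic error.** Mehler's formula gives
$$\sum_\alpha r^{|\alpha|}H_\alpha(x)^2\le(1-r^2)^{-d/2}e^{|x|^2/2}\qquad(0<r<1).$$
The Hermite recurrence gives $\|(1+|x|)\phi\|_\gamma^2\le C\sum_\alpha(1+|\alpha|)|\phi_\alpha|^2$.

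Taking $r=1/2$ shows that the martingale terms of Appendix A contribute at most $C5^n/T$. Next, let $\kappa=\sqrt{1-\tau^2}$. By (2.1), $h_\alpha=T^{-1}\sum_t\kappa^{|\alpha|}H_\alpha(M_t/\kappa)$. Taking $r=\kappa$ gives $\mathbb E\sum_{|\alpha|>n}(1+|\alpha|)h_\alpha^2\le Ce^{-cn}$. Hence $\mathbb E\,\mathcal E\le CT^{-c}$.

**The weight.** Let $Q=T^{-1}\sum_te^{|M_t|^2}$. For $S\ge0$, the event $\{Q\le e^{S^2}\}$ has probability at least $1-2e^{-S^2}$. On this event, $T^{-1}\sum_t|M_t|^2\le S^2$ and
$$e^{-C(|x|^2+S^2)}\le h(x)\le Ce^{S^2},\qquad|\nabla\log h(x)|\le C(|x|+S).$$
The lower bound is Jensen's inequality. The upper bound follows by maximizing each term of $h$ in $x$. For the gradient, $\nabla\log h(x)-x$ is a weighted mean of the vectors $(M_t-x)/\tau^2$. The weights decrease with $|M_t-x|$, so its length is at most the unweighted mean of $|M_t-x|/\tau^2$.

**Conclusion.** On this event, Lemma B.1 applies for all $S\le R$, with $A_0$ depending only on $\tau$. Together with (4.2), it gives
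$$\|wh\|_\gamma^2\le Ce^{2S^2}\Xi,\qquad\Xi=\mathcal E+T^{-1}+n^{-m}\Psi(f_\star)+e^{-R^2/8}.$$
The Lebesgue density of $X_t$ is bounded, so the region $|x|\le S$ contributes at most $Ce^{CS^2}\|wh\|_\gamma^2$ to the excess risk. The region $|x|>S$ contributes at most $Ce^{-S^2/2}$. Off the event, the excess risk is at most $C$. Thus, for some $C_1\ge1$,
$$\mathbb E\|\hat f-f_\star\|^2_{L^2(\mathbb P_X)}\le Ce^{C_1S^2}\,\mathbb E\Xi+Ce^{-S^2/2}.$$

If $\mathbb E\Xi<1$, take $S^2=\log(1/\mathbb E\Xi)/(2C_1)$. This is at most $R^2$, because $\Xi\ge e^{-R^2/8}$. The expected excess risk is then at most $C(\mathbb E\Xi)^{c}$, a bound that also holds trivially when $\mathbb E\Xi\ge1$. Since $\mathbb E\Xi\le n^{-m}\Psi(f_\star)+CT^{-c}$, the claim follows. ∎
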